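\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{eqnarray}}
\newcommand{\ee}{\end{eqnarray}}
\newcommand{\del}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{{\rm poly}}

\begin{document}

\centerline{\large\bf Finite volume partition functions, Itzykson-Zuber integrals}
\centerline{\large\bf and the threefold way}
\vskip 1.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
We determine the values of the Dyson index $\beta$ for which the finite volume
QCD partition function with different quark masses can be evaluated
efficiently to high precision. For $\beta=1,2,4$ it can be computed to $b$
binary places in a time polynomial in $b$ and in the number of flavors. For
every other fixed $\beta>0$ (rational or, more generally, computable in
polynomial time) we prove that this problem is $\#P$-hard. The same
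alternative holds for the $\beta$-analogue of Toeplitz determinants. For
Hermitian and rectangular Itzykson-Zuber integrals, and for Jack polynomials,
every such $\beta\ne2$ is $\#P$-hard. This includes the {\em orthogonal\/} and
{\em symplectic\/} integrals and the zonal polynomials. Unless permanents can
be computed in polynomial time, the hard partition functions and integrals are
therefore not determinants or Pfaffians of polynomial size with efficiently
computable entries.

\vskip 1cm
\newpage

\section{Introduction}

In a box which is large on the hadronic scale but small compared with the pion
Compton wavelength, the mass dependence of the QCD partition function reduces
to a single group integral \cite{LS}. For $N$ flavors and topological charge
$\nu$, this integral is
\be
\int_{U(N)}dU\,(\det U)^\nu\,e^{{\rm Re}\,{\rm tr}\,XU^\dagger}
\;\propto\;\frac{\det_{kl}\,x_k^{l-1}I_{\nu+l-1}(x_k)}{\Delta(x^2)}\ .
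\label{JSV}
\ee
Here $X={\rm diag}(x_k)$ contains the rescaled masses $x_k=m_kV\Sigma$, and
$\Delta(x)=\prod_{k<l}(x_l-x_k)$. Jackson, \c Sener and Verbaarschot \cite{JSV}
obtained (\ref{JSV}) for $\nu=0$ from an analogue of the Itzykson-Zuber formula
\cite{IZ} for complex rectangular matrices. (See also \cite{early}.) Their
conjecture for other $\nu$ has since been proved \cite{Bal}.

Both (\ref{JSV}) and the Itzykson-Zuber integrals belong to families labeled
by a Dyson index $\beta$, and these formulas are the case $\beta=2$. The two
other patterns of chiral symmetry breaking correspond to $\beta=1$ and $4$.
Their partition functions are Pfaffians for equal masses \cite{SV}, and also
for different masses, with a pairwise degeneracy in the adjoint case \cite{NN}
(see also \cite{BCD}). Much less has been found elsewhere. The orthogonal and
symplectic Itzykson-Zuber integrals satisfy recursions in $N$ \cite{GK}, and
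the latter is a sum of $N!$ elementary terms \cite{BH,BE}. For
$\beta=6,8,\dots$ there are hyperdeterminants \cite{LT}. Numerical work for
general $\beta$ relies on sums over partitions \cite{KE}. One would like to know
whether the missing formulas exist.

This question can be made precise. A formula like (\ref{JSV}) yields $b$ binary
places of the answer in a time polynomial in $N$ and $b$. A problem is called
$\#P$-hard if a subroutine which solves it would allow us to count the perfect
matchings of a bipartite graph in polynomial time. We could then also compute
permanents and count the solutions of any problem in $NP$ \cite{Val}. Our main
objective is to prove that the partition function is $\#P$-hard for all
$\beta$ other than Dyson's three values, and that the Itzykson-Zuber integrals
are $\#P$-hard for all $\beta\neq2$.

The closest hardness results known to us concern mixed discriminants
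\cite{Gur}, sums of even powers of the principal minors of a general matrix
\cite{OM}, and monomial symmetric polynomials \cite{CLS}, which are the Jack
polynomials at $\beta=0$. We use ideas from \cite{Gur} and \cite{CLS} in the
final steps of our two reductions. The main difficulty lies before these
steps. The partition function contains no matrix of couplings in which a graph
could be written, and the argument must fail at exactly three values of
$\beta$.

In section 2, we state the results and treat the solvable cases, which follow
from classical formulas. In sections 3 and 4, we show that averages in the
circular ensemble count perfect matchings. In section 5, we recover these
averages from the partition function. The Itzykson-Zuber integrals are the
subject of section 6.

\section{The partition function for $\beta=1,2,4$ and its extension to
arbitrary $\beta$}

We fix an integer $\nu\ge0$ and a real number $\beta>0$ whose binary
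approximations can be computed in polynomial time. We put $\kappa=\beta/2$.
Let $P_\lambda$ be the monic Jack polynomial with parameter $1/\kappa$. We
regard it either as a symmetric function of variables $x$ or as a polynomial in
the power sums $p=(p_1,p_2,\dots)$. With products over the boxes $(i,j)$ of the
partition $\lambda$, whose arm and leg lengths are $a$ and $l$, define
\be
h_\lambda=\prod(a+\kappa l+\kappa),\qquad h'_\lambda=\prod(a+\kappa l+1),
\qquad (u)_\lambda=\prod\big(u+j-1-\kappa(i-1)\big),\nonumber
\ee
and $Q_\lambda=(h_\lambda/h'_\lambda)P_\lambda$. We need the following facts
\cite[Ch.\,VI]{Mac}. First,
\be
\sum_\lambda P_\lambda(p)Q_\lambda(q)=e^{\kappa\sum_r p_rq_r/r},\qquad
\sum_{|\lambda|=k}\frac{P_\lambda}{h'_\lambda}=\frac{p_1^k}{k!},\qquad
P_\lambda(1^N)=\frac{(\kappa N)_\lambda}{h_\lambda}\ .
\label{cauchy}
\ee
Second, $P_\lambda(z_1,\dots,z_n)$ has nonnegative coefficients and vanishes if
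$\lambda$ has more than $n$ rows. It equals $(z_1\cdots z_n)^m$ for the
rectangle $\lambda=(m^n)$. These polynomials are orthogonal on the torus
$|z_j|=1$ with weight $|\Delta(z)|^\beta$. Third, let a star denote the index
$4/\beta$, let $\lambda'$ be the transposed partition, and put
$\tilde p_r=(-1)^{r-1}p_r/\kappa$. Then
\be
P_\lambda(\tilde p)=Q^*_{\lambda'}(p),\qquad
Q_\lambda(\tilde p)=P^*_{\lambda'}(p)\ .
\label{dual}
\ee

Our functions are built from
\be
F_k(c;p)=\sum_{|\lambda|=k}\frac{P_\lambda(p)}{h'_\lambda\,(c)_\lambda},\qquad
H_k(c;p,q)=\sum_{|\lambda|=k}\frac{P_\lambda(p)Q_\lambda(q)}{(c)_\lambda}\ .
\ee
When the arguments consist of $N$ variables, terms with more than $N$ rows are
omitted. Both sums become polynomials in $c$ of degree at most $k^2$ after
multiplication by
\be
\Pi_k(c)=\prod_{i,j\ge1,\ ij\le k}\big(c+j-1-\kappa(i-1)\big)\ .
\ee
Since $(c)_\lambda=(-\kappa)^k(-c/\kappa)^*_{\lambda'}$ and
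$h'_\lambda=\kappa^kh^*_{\lambda'}$, eq.\,(\ref{dual}) gives
\be
F_k(c;\tilde p)=\frac{F_k^*(-c/\kappa;p)}{(-\kappa^2)^k},\qquad
H_k(c;\tilde p,\tilde q)=\frac{H_k^*(-c/\kappa;p,q)}{(-\kappa)^k}\ .
\label{dualFH}
\ee

Apart from a constant and the factor $\prod_kx_k^\nu$, the finite volume
partition function is
\be
Z(x_1,\dots,x_N)=\sum_kF_k\big(\nu+1+\kappa(N-1);\,x^2/4\big)\ .
\label{Z}
\ee
For $\beta=1,2,4$ this is the integral over the Goldstone manifold
$U(N)/O(N)$, $U(N)$ or $U(2N)/Sp(2N)$, respectively \cite{FK}. For all $\beta$
it is the microscopic limit of an average of fermion determinants in the chiral
ensemble of index $4/\beta$ \cite{Kan,For}. The Hermitian and the rectangular
Itzykson-Zuber integrals are
\be
I_H(x,y)=\sum_kH_k(\kappa N;x,y),\qquad
I_R(x,y)=\sum_\lambda\frac{P_\lambda(x^2/4)\,Q_\lambda(y^2)}
{(\kappa N_1)_\lambda(\kappa N)_\lambda}\ ,
\label{IZ}
\ee
where $x$ and $y$ have $N$ components and $N_1\ge N$. For $\beta=1,2,4$ they
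are the averages of $\exp({\rm Re}\,{\rm tr}\,XUYU^\dagger)$ and of
$\exp({\rm Re}\,{\rm tr}\,U^\dagger XVY^\dagger)$ over the orthogonal, unitary
and symplectic groups \cite{FK,Ros}. In the second case, $X$ and $Y$ are
$N_1\times N$ matrices with singular values $x$ and $y$. Finally, for a Laurent
polynomial $f$, let
\be
T_n(f)=\frac{\Gamma(1+\kappa)^n}{\Gamma(1+\kappa n)}
\int\prod_{j=1}^n\frac{d\phi_j}{2\pi}\,f(e^{i\phi_j})\;|\Delta(e^{i\phi})|^\beta
\ee
be the normalized average in the circular ensemble. For $\beta=2$ it is a
Toeplitz determinant.

To {\em evaluate\/} one of these quantities means to compute it with an error
below $2^{-b}$. The input consists of the integers $N$, $N_1$, $n$, $b$ and the
parts of $\lambda$, all written in unary, of rational $x_k,y_k\in[0,1]$, and of
the full list of coefficients of $f$ in $\mathbb{Q}(i)$.

\medskip\noindent{\bf Theorem 1.} {\em The evaluation of $Z$, and that of
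$T_n(f)$, takes polynomial time for $\beta=1,2,4$. Each is $\#P$-hard for every
other $\beta$.}

\medskip\noindent{\bf Theorem 2.} {\em The evaluation of $I_H$, that of $I_R$,
and that of $P_\lambda(x)$ take polynomial time for $\beta=2$. Each is
$\#P$-hard for every other $\beta$.}

\medskip
Suppose that $Z$, $I_H$ or $I_R$, or a fixed positive integer power of it, were
given for distinct nonzero arguments by a prefactor times a determinant or
Pfaffian of polynomial size. Suppose also that the prefactor and the entries
could be evaluated in polynomial time. An exponentially small shift makes any
arguments distinct and nonzero, so the function itself could be evaluated in
polynomial time. In the hard cases, the same would follow for the permanent.

Given a subroutine, we call a quantity {\em available\/} if it can be computed
with its help to $b$ places in a time polynomial in $b$ and in the size of the
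data. Errors may thus be amplified by factors $2^{\poly}$ without harm.
Complex arguments are always understood to be available numbers of modulus at
most $2^\poly$. The letter $C$ denotes constants which depend only on $\beta$.

\medskip\noindent{\bf Lemma 1.} {\em Let $P$ be a multivariate polynomial of
polynomially bounded degree $d$. If $P$ is available and bounded by $2^\poly$
at the rational points of a real cube of side at least $2^{-\poly}$, it is
available at complex points.}

\medskip\noindent{\em Proof.} Write the point as $z_0+u+iv$, with $z_0$ the
center of the cube, and first let $u,v$ be rational. The points
$z_0+\sigma u+\tau v$ lie in the cube for $(\sigma,\tau)$ in a
$(d+1)\times(d+1)$ grid of spacing $2^{-\poly}$. Lagrange interpolation gives
the value at $(\sigma,\tau)=(1,i)$ and amplifies errors by $2^\poly$. The same
estimate bounds $P$, and hence its gradient, by $2^\poly$ near the point. Thus
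general $u,v$ can be replaced by rational approximations. $\Box$

\medskip
The circular average is a rectangular Jack polynomial \cite{MY}. Indeed,
(\ref{cauchy}) and orthogonality give
\be
T_n(f)=Q_{(m^n)}(p)\qquad{\rm if}\qquad
z^mf(z)=\exp\Big(\kappa\sum_r\frac{p_rz^r}{r}\Big)+O(z^{mn+1})\ .
\label{TQ}
\ee
Every Laurent polynomial is a constant times such an $f$. By adding a term
$2^{-\poly}z^{-m}$ below its lowest term, we may assume that $m\ge1$ and that
the constant is not smaller than $2^{-\poly}$. Hence $T_n$ is available if and
only if the rectangular Jack polynomials are available at complex $p$. By
(\ref{dual}), {\em the problems $T_n$ at $\beta$ and at $4/\beta$ are
equivalent.}

We can now dispose of the solvable cases. For $\beta=2$, Theorem 2 follows from
the determinants of \cite{IZ,JSV} and the Jacobi-Trudi formula. For
$\beta=2,4$, the integral of $\Delta^\beta$ against $n$ copies of a weight with
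moments $\mu_j$ is \cite{dB}
\be
n!\,\det(\mu_{i+j})_{0\le i,j<n}\qquad{\rm or}\qquad
n!\;{\rm Pf}\big((j-i)\mu_{i+j-1}\big)_{0\le i,j<2n}\ .
\label{dB}
\ee
On the torus, $|\Delta|^\beta=\pm\Delta^\beta\prod_jz_j^{-\kappa(n-1)}$. This
gives $T_n$ for $\beta=2,4$, and therefore for $\beta=1$.

For $Z$, consider $n$ points in $[0,1]$ with density proportional to
$|\Delta(t)|^\beta\prod_jt_j^{a-1}(1-t_j)^{a'-1}$. The mean of $P_\lambda(t)$
is $P_\lambda(1^n)(B)_\lambda/(c)_\lambda$, where $B=a+\kappa(n-1)$ and
$c=a+a'+2\kappa(n-1)$ \cite{Kad}. The coefficient of $s^k$ in the mean of
$\prod_j\exp(\kappa\sum_rp_rs^rt_j^r/r)$ is therefore
\be
\sum_{|\lambda|=k}\frac{(\kappa n)_\lambda(B)_\lambda}{(c)_\lambda}\,
\frac{P_\lambda(p)}{h'_\lambda}\ .
\ee
For $\beta=2,4$ and rational $p$, we can compute it exactly from (\ref{dB}) at
the integers $1\le n\le k+1$, $2k<B\le3k+1$, $c>5k+1$. It is a polynomial of
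degree at most $k$ in each of $\kappa n$ and $B$, and the coefficient of
$(\kappa nB)^k$ is $F_k(c;p)$. Interpolation in $n$, $B$ and $c$ thus gives
$F_k$ as a rational function of $c$. The case $\beta=1$ follows from
(\ref{dualFH}). In (\ref{Z}) we have $(c)_\lambda\ge1$, so that (\ref{cauchy})
implies, for every $\beta$,
\be
0\le F_k\le (N/4)^k/k!\ .
\label{tail}
\ee
Polynomially many terms suffice. This proves the positive parts of both
theorems.

\section{The circular ensemble for sharply peaked weights}

In $T_n(f)$ all particles feel the same weight. We now show that a separate
differential operator can nevertheless be applied to each of them. We let $f$
consist of $n$ narrow peaks and arrange that each peak holds exactly one
particle.

\medskip\noindent{\bf Lemma 2.} {\em Let $\beta>2$, $\beta\ne4$, and suppose
that $T_n$ is available. For angles $\phi_1,\dots,\phi_n$ at mutual distances
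at least $1/(2n)$ on the circle, and complex $a_{jr}$, the quantity
\be
\prod_{j=1}^n\big(a_{j0}+a_{j1}\del_{\phi_j}+a_{j2}\del_{\phi_j}^2\big)\,
|\Delta(e^{i\phi})|^\beta
\label{jets}
\ee
is available.}

\medskip\noindent{\em Proof.} Let $g(y)=\pi^{-1/2}e^{-y^2}$ and
$\psi=g''+tg''''$, with a constant $t$ to be chosen. The convolution $g*g$ is
the normal density of variance $s=1$. By the heat equation, $\del_y^2$ acts on
it as $2\del_s$, and its absolute moment of order $\beta$ is proportional to
$s^{\beta/2}$. Hence
\be
\iint|y-y'|^\beta\psi(y)\psi(y')\,dy\,dy'\;\propto\;
\beta(\beta-2)\left[1+2(\beta-4)t+(\beta-4)(\beta-6)t^2\right].
\label{quad}
\ee
Because $\beta\ne4$, we can make this vanish by the choice
\be
t=-\frac1{\beta-4+\sqrt{2\beta-8}}\ ,
\ee
which is complex for $\beta<4$. For $0<\eps\le1$ put
\be
w_j=\eps^{-2}\left(a_{j2}\psi-\eps a_{j1}g'+\eps^2a_{j0}g\right),
\label{w}
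\ee
and let $f_\eps$ be the $2\pi$-periodization of
$\sum_j\eps^{-1}w_j((\phi-\phi_j)/\eps)$. Its $m$-th Fourier coefficient is
\be
\frac{e^{-\eps^2m^2/4}}{2\pi}\sum_je^{-im\phi_j}
\left(a_{j0}-ima_{j1}-(m^2-t\eps^2m^4)a_{j2}\right).
\ee
If $1/\eps$ is polynomially bounded, a truncation of polynomial degree has an
exponentially small error. For such $\eps$, the unnormalized circular integral
of $f_\eps$ is therefore available. It equals
\be
S(\eps)=\sum_\sigma\int_{\mathbb{R}^n}\prod_{l<l'}
\left|2\sin\frac{\phi_{\sigma l}+\xi_l-\phi_{\sigma l'}-\xi_{l'}}2\right|^\beta
\prod_lw_{\sigma l}(y_l)\,dy_l\ ,
\label{S}
\ee
where $\xi=\eps y$ and $\sigma$ runs over the $n^n$ assignments of particles to
peaks.

Near $\xi=0$, the product of sines is
$G_\sigma(\xi)\prod|\xi_l-\xi_{l'}|^\beta$, where the last product is over
pairs in the same peak. With $|\xi|=\max_l|\xi_l|$, the function $G_\sigma$ is
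holomorphic and bounded by $C^{n^2}$ for $|\xi|\le1/(8n)$. We replace it by its
Taylor terms of total degree less than $M$, where $M>2n$. This turns
(\ref{S}) into a finite sum $\sum_ec_e\eps^e$ with real exponents $e$.

We first determine these exponents. For each Taylor monomial, the integral
factorizes over the peaks. A peak with $k$ particles contributes powers
\be
\eps^{\,\beta k(k-1)/2-2k+d}\ ,
\ee
where $d\ge0$ is the degree of the monomial in its variables plus the power of
$\eps$ taken from the brackets in (\ref{w}). Terms with odd $d$ vanish under
$y\to-y$. There are three cases.
\begin{itemize}
\item For $k\ge3$, the exponent is at least $3(\beta-2)$.
\item For $k=2$, the term $d=0$ vanishes by the choice of $t$. The exponent is
at least $\beta-2$.
\item For $k=1$, the term $d=0$ vanishes since $\int\psi=0$. The term $d=2$ has
exponent zero and acts as $a_{j0}+a_{j1}\del+a_{j2}\del^2$. All others have
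exponent at least $2$.
\end{itemize}
Only bijective $\sigma$ contribute to $c_0$, which is thus $n!$ times
(\ref{jets}). Every other exponent is at least $e_0$, where we fix a rational
number $0<e_0\le\min(1,\beta-2)$.

Next, we estimate the terms. By Cauchy's inequality, the part of $G_\sigma$ of
degree $m$ is at most $C^{n^2}(8n|\xi|)^m$. For all real $\xi$, the error made
in the product of sines is at most
\be
C^{n^2}(1+|y|)^{\beta n^2}(16n|\xi|)^M\ .
\ee
For $16n|\xi|\le1$ this follows by summing the tail. For $16n|\xi|>1$, both the
product and its approximation obey this bound. Let $A\ge1$ bound all
$|a_{jr}|$. Each term of $w_j$ is at most $CA\eps^{-2}e^{-y^2/2}$, and
\be
\int(1+|y|)^{\beta n^2}|y|^me^{-\sum_ly_l^2/2}\,dy\le(Cn)^{\beta n^2}(CM)^m
\qquad(m\le M)\ .
\ee
Take $\eps_0=1/(C'nM)$ with a large integer constant $C'$, and let
$\eps_0/4\le\eps\le\eps_0$. The absolute values of the terms of Taylor degree
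$m$ then add up to at most $2^{-m}B$, where
$B=(Cn)^{\beta n^2}(A/\eps_0^2)^n$. The error obeys the same bound with $m=M$.
Thus
\be
\sum_e|c_e|\eps^e\le2B,\qquad
\Big|S(\eps)-\sum_ec_e\eps^e\Big|\le2^{-M}B\ .
\label{bounds}
\ee

It remains to extract $c_0$ without making $\eps$ exponentially small. Let
${\cal C}_L$ be the Chebyshev polynomial of degree $L>n$, and put
\be
\pi(s)=\frac{{\cal C}_L\big(s/(1-e_0/L)\big)}{{\cal C}_L\big(1/(1-e_0/L)\big)}
=\sum_{i=0}^L\pi_is^i\ .
\ee
We have $\pi(1)=1$ and $\sum_i|\pi_i|\le4\cdot3^L$. Since
${\cal C}_L(1+h)\ge\frac12(1+\sqrt{2h})^L$, we also have
$|\pi(s)|\le2^{1-\sqrt{2e_0L}}$ on $[0,1-e_0/L]$. This interval contains
$(1-1/L)^e$ for all $e\ge e_0$. With $M=3L$, eq.\,(\ref{bounds}) gives
\be
\Big|\sum_{i=0}^L\pi_i\,S\big(\eps_0(1-1/L)^i\big)-c_0\Big|
\le4B\left(2^{-\sqrt{2e_0L}}+2^{-L}\right).
\ee
All arguments of $S$ lie in $[\eps_0/4,\eps_0]$. Since
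$\log B=O(n^2\log 2n+n\log A+n\log L)$, the error is below $2^{-b}$ for an $L$
which is polynomial in $n$, $\log A$ and $b$. Then $1/\eps_0$ is polynomially
bounded as well. $\Box$

\section{Derivatives of $\Delta^\beta$ and perfect matchings}

In this section we show that (\ref{jets}) counts perfect matchings. We keep
the assumptions of Lemma 2.

We begin by removing the one-particle factors. For distinct $x_1,\dots,x_n$ and
$x_{jl}=x_j-x_l$, let
\be
K_{jl}(y,y')=\log\frac{(x_{jl}+y-y')\,x_{jl}}{(x_{jl}+y)(x_{jl}-y')}
=\sum_{r,s\ge1}K_{jl}^{rs}\,y^r{y'}^s\ ,
\ee
so that $K^{rs}_{jl}$ is a constant times $x_{jl}^{-r-s}$. Write $[y^r]$ for
the coefficient of $y^r$. Given linear combinations $D_j$ of $[y_j^0]$,
$[y_j^1]$ and $[y_j^2]$, define
\be
W=D_1\cdots D_n\exp\Big(\beta\sum_{j<l}K_{jl}(y_j,y_l)\Big)\ .
\label{W}
\ee
Under the substitution $\tan(\phi_j/2)=x_j+y_j$, the function
$|\Delta(e^{i\phi})|^\beta$ becomes this exponential times explicit nonvanishing
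functions of the individual $y_j$. Hence $W$ is of the form (\ref{jets}), with
computable $a_{jr}$ of size $2^\poly$. By Lemma 2 it is available on the cube
$2j-1\le2nx_j\le2j$. For fixed $D_j$, the product $\Delta(x)^4W$ is a polynomial
in $x$ of degree at most $2n^2$. By Lemma 1, $W$ is available for all distinct
rational $x_j$.

\medskip
We next express $W$ through the first power of a larger Vandermonde
determinant. This is an instance of the boson-fermion correspondence. Put
$\gamma=\sqrt\beta$ and
\be
E=\exp\Big(\sum_{j<l}\sum_{r,s}K^{rs}_{jl}\,p_{jr}\,p_{ls}\Big)\ .
\ee
The exponential in (\ref{W}) is $E$ at $p_{jr}=\gamma y_j^r$. At a given site,
let $\del_r$ be the derivative with respect to $p_{jr}$ at the origin. Then
$[y^1]$ acts on $E$ as $\gamma\del_1$, and $[y^2]$ acts as
\be
\tfrac12\gamma^2\del_1^2+\gamma\del_2
=c_+\left(\tfrac12\del_1^2+\del_2\right)+c_-\left(\tfrac12\del_1^2-\del_2\right),
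\qquad c_\pm=\tfrac12\gamma(\gamma\pm1)\ne0\ .
\label{cpm}
\ee
If we put $p_{jr}=y^r+{y'}^r$ instead, the two brackets on the right are the
coefficients of $y^3{y'}^0$ and of $y^2{y'}^1$ in $(y-y')E$.

We call the sites $j\le m$ double and take $D_j=[y_j^2]$ there. The remaining
sites are simple, with $D_j=a_j[y_j^0]+a'_j[y_j^1]$. Place $d_j=2$ points
$x_j+y_j$, $x_j+y'_j$ at each double site and $d_j=1$ point $x_j+y_j$ at each
simple site. The Vandermonde determinant of these $n+m$ points is
\be
\pm\,E\;\prod_{j<l}x_{jl}^{d_jd_l}\prod_{j\le m}(y_j-y'_j)\,e_j(y_j)e_j(y'_j)
\prod_{j>m}e_j(y_j)\ ,
\label{vdm}
\ee
where $e_j(y)=\prod_{l\ne j}(1+y/x_{jl})^{d_l}$ and $p_{jr}$ is now the $r$-th
power sum of the displacements at site $j$. On polynomials $R(z)$ of degree
less than $n+m$, define the linear forms
\be
\ell_{jr}(R)=[y^r]\,\frac{R(x_j+y)}{e_j(y)}\ ,
\ee
and put
\be
\omega_j=c_+\,\ell_{j3}\wedge\ell_{j0}+c_-\,\ell_{j2}\wedge\ell_{j1}\quad(j\le m),
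\qquad L_j=a_j\ell_{j0}+\gamma a'_j\ell_{j1}\quad(j>m)\ .
\ee
We divide each row of the Vandermonde matrix by its factor $e_j$ and take
coefficients. Then (\ref{cpm}) and (\ref{vdm}) give
\be
\Omega\equiv(\omega_1\wedge\cdots\wedge\omega_m\wedge L_{m+1}\wedge\cdots\wedge L_n)
(1,z,\dots,z^{n+m-1})=\pm W\prod_{j<l}x_{jl}^{d_jd_l}\ .
\label{Omega}
\ee
Thus $\Omega$ is available. Note that $L_j(R)$ can be any linear combination of
$R(x_j)$ and $R'(x_j)$.

\medskip
We now let the simple sites collide in such a way that the forms at the double
sites become arbitrary. This step was suggested by Wilson's description of
colliding Calogero-Moser particles \cite{Wil}. Put $k=4m$, $n=m+2mk$, $x_j=j$
for $j\le m$, and $u_r=m+r$ for $r=1,\dots,2m$. The simple sites are
\be
u_r+s\tau,\qquad r=1,\dots,2m,\quad s=1,\dots,k,\qquad 0<\tau<1/k\ .
\ee
The polynomials $R$ have degree less than $2m(k+1)$. At a double site, the forms
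$\ell_{j0},\dots,\ell_{j3}$ are regular at $\tau=0$, where they are independent
combinations of $R(j),\dots,R'''(j)$. Consider
\be
R_r(z)=S_r(z)\prod_{r'\ne r}(z-u_{r'})^{k+1},\qquad\deg S_r\le k,\qquad S_r(u_r)=1\ .
\ee
By Hermite interpolation, we can choose $S_r$ so that the $4m$ numbers
$\ell_{ji}(R_r)|_{\tau=0}$, with $j\le m$ and $0\le i\le3$, take any prescribed
rational values. At the simple site $u_r+s\tau$ we choose the form
\be
R\longmapsto(R_rR'-R_r'R)(u_r+s\tau)\ .
\label{wronskian}
\ee

Passing to divided differences, we see that the wedge product of the $k$ forms
(\ref{wronskian}) with a given $r$ is
\be
\tau^{k(k-1)/2}\,\Delta(1,\dots,k)\,
\big(M_{r,0}\wedge\cdots\wedge M_{r,k-1}+O(\tau)\big)\ ,
\ee
where $M_{r,i}(R)$ is the $i$-th Taylor coefficient of $R_rR'-R'_rR$ at $u_r$.
Since $R_r(u_r)\ne0$, these $k$ forms annihilate $R$ if and only if $R$ is a
constant multiple of $R_r$ modulo $(z-u_r)^{k+1}$. The common kernel of all
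$2mk$ forms therefore contains $R_1,\dots,R_{2m}$. It is spanned by them,
because a polynomial of degree less than $2m(k+1)$ which vanishes to order
$k+1$ at every $u_r$ is zero. In particular, the $M_{r,i}$ are independent. In a
basis which starts with $R_1,\dots,R_{2m}$, the limiting determinants are block
triangular. Hence
\be
\Omega=\tau^{mk(k-1)}\Big(\Lambda\,
(\omega_1\wedge\cdots\wedge\omega_m)(R_1,\dots,R_{2m})\big|_{\tau=0}+O(\tau)\Big)\ ,
\ee
where $\Lambda$ is a nonzero rational number which is found by linear algebra in
polynomial time. The product of $\Omega$ with $\prod_{j,r,s}(j-u_r-s\tau)^3$ is
a polynomial in $\tau$ of polynomial degree, so its coefficients are available
by interpolation. We conclude that
\be
\bigwedge_{j=1}^m\left(c_+\,A_j\wedge B_j+c_-\,\bar A_j\wedge\bar B_j\right)
\label{wedge}
\ee
is available for {\em arbitrary\/} vectors
$A_j,B_j,\bar A_j,\bar B_j\in\mathbb{Q}^{2m}$.

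\medskip
This expression contains the mixed discriminants of rank two matrices, whose
hardness is due to Gurvits \cite{Gur}. We include a direct argument. Take a
bipartite graph with $v+v$ vertices, $m$ edges and no isolated vertex. Let $A$
and $B$ be the $v\times m$ incidence matrices of its two sides. For a set $J$ of
$v$ edges, the product of minors $\det A_J\det B_J$ is $\pm1$ if $J$ is a perfect
matching and zero otherwise. Let the rows of $\bar A$ and $\bar B$ be rational
bases of the kernels of $A$ and $B$. Complementary minors of orthogonal
subspaces are proportional,
\be
\det\bar A_{J^c}=c_A\,(-1)^{\sum_{j\in J}j}\det A_J\ ,
\ee
with a computable $c_A\ne0$, and likewise for $B$. We place the columns of the
four matrices in the four summands of
$\mathbb{Q}^v\oplus\mathbb{Q}^v\oplus\mathbb{Q}^{m-v}\oplus\mathbb{Q}^{m-v}$.
A nonzero term of (\ref{wedge}) must select $A_j\wedge B_j$ exactly $v$ times.
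Since two-forms commute, (\ref{wedge}) equals
\be
\pm\,c_+^v\,c_-^{m-v}\,c_Ac_B\sum_{|J|=v}(\det A_J\det B_J)^2\ .
\ee
The sum is the number of perfect matchings, and we obtain it by rounding.

Thus $T_n$ is $\#P$-hard for $\beta>2$, $\beta\ne4$. By the equivalence of
$\beta$ and $4/\beta$, it is also $\#P$-hard for $\beta<2$, $\beta\ne1$.

\section{The finite volume partition function for $\beta\ne1,2,4$}

Suppose that $Z$ is available. By (\ref{tail}), $Z(\tau x)$ differs on
$0\le\tau\le1$ from its Taylor polynomial of degree $2K$ by at most
$e^NN^K/K!$. Recovering the coefficients from $2K+1$ equally spaced values
amplifies errors by $C^K$. Each term $F_k$ of (\ref{Z}) is therefore available.

Now take $k$ masses and add up to $k^2$ massless flavors. This leaves the power
sums unchanged and shifts $c=\nu+1+\kappa(N-1)$ in steps of $\kappa$. It is the
relation between flavor and topology pointed out at the end of \cite{JSV}. By
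interpolation, the polynomial $\Pi_k(c)F_k(c;x^2/4)$ is available for all $c$.
By Lemma 1, the masses may be complex. Any numbers $p_1,\dots,p_k$ are the power
sums of the roots of a monic polynomial given by Newton's identities, and these
roots can be approximated in polynomial time \cite{Pan}. Hence
$\Pi_k(c)F_k(c;p)$ is available for complex $c$ and $p$.

We choose
\be
k=mn,\qquad c_0=\kappa(n-1)-(m-1)\ .
\ee
At $c=c_0$, the factor of $\Pi_k$ which belongs to the box $(i,j)$ is
$(j-m)-\kappa(i-n)$. It vanishes for the box $(n,m)$. The only partition of
$mn$ which contains this box is the rectangle. For every other partition,
$\Pi_k(c)/(c)_\lambda$ retains the vanishing factor. Thus
\be
(\Pi_kF_k)(c_0;p)=\frac{P_{(m^n)}(p)}{h'_{(m^n)}}
\prod_{ij\le mn,\ (i,j)\notin(m^n)}\big((j-m)-\kappa(i-n)\big)\ .
\ee
In each remaining factor, $j-m$ and $i-n$ have opposite signs, so its modulus
exceeds one. The rectangular Jack polynomials are therefore available, and by
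(\ref{TQ}) so is $T_n$. Together with section 4, this proves Theorem 1.

\section{The Itzykson-Zuber integrals for $\beta\ne2$}

Suppose that $I_H$ is available. On $[0,1]^N$ we have
$Q_\lambda(y)\le(\kappa N)_\lambda/h'_\lambda$, so the terms with $|\lambda|=k$
in either series (\ref{IZ}) add up to at most $(CN)^k/k!$. The first two
paragraphs of section 5 then apply, with zeros added to both $x$ and $y$. They
show that $\Pi_k(c)H_k(c;p,q)$ is available for complex $c$, $p$ and $q$.

The same conclusion holds if $I_R$ is available. Its terms with $|\lambda|=k$,
multiplied by $\Pi_k(\kappa N_1)$, form a polynomial in $\kappa N_1$. The
coefficient of degree $\deg\Pi_k-k$ is $H_k(\kappa N;x^2/4,y^2)$, and it is
found by interpolation in $N_1$.

By (\ref{cauchy}), $Q_\lambda(q)=1/h'_\lambda$ for $q=(1/\kappa,0,0,\dots)$. At
this point $H_k=F_k$. Both integrals are therefore $\#P$-hard for
$\beta\ne1,2,4$.

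\medskip
The orthogonal and symplectic cases need a different argument. By
(\ref{dualFH}), a subroutine for either of them makes $\Pi_kH_k$ available at
$\beta=4$. It then provides the Taylor coefficients $H_k(2N;x,y)$ of
$I_H(\tau x,y)$. (If $2N$ is a zero of the integer polynomial $\Pi_k$, we
compare Taylor coefficients in $c$ at this point.) For $\beta=4$ it is known
\cite{BH,BE} that
\be
I_H(x,y)=\frac1{\Delta(x)^4\Delta(y)^4}\sum_{\sigma\in S_N}
e^{x\cdot\sigma y}\,\chi(x,\sigma y)\ ,
\label{symp}
\ee
where $\chi$ is a polynomial whose part of highest degree in $x$ is the
semiclassical term $\Delta(x)^2\Delta(y)^2\prod_{j\le N}(2j-1)!$.

Let $x$ and $y$ each consist of distinct integers between $0$ and $L$. Then
$\tau^{2N(N-1)}I_H(\tau x,y)$ is a combination of the functions
$\tau^de^{s\tau}$ with integers $0\le d\le N(N-1)$ and $0\le s\le NL^2$. These
functions are a basis of solutions of a differential equation with constant
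coefficients, of order $D\le N^2(NL^2+1)$. The combination is determined by its
derivatives of order less than $D$ at $\tau=0$, through an invertible integer
matrix with entries of polynomial length. By (\ref{symp}), the coefficients
with $d=N(N-1)$ give us the numbers
\be
{\cal N}(s)=\#\{\sigma\in S_N:\ x\cdot\sigma y=s\}
\ee
in a time polynomial in $N$ and $L$.

These numbers count perfect matchings. We adapt to a finite field the encoding
of a graph by power sums used in \cite{CLS}. Let the graph have vertices
$1,\dots,n$, with $n$ even, and put
\be
\lambda_i=7n^3+2ni^2+i\ .
\ee
Single $\lambda_i$ are below $14n^3$, sums of two lie between $14n^3$ and
$21n^3$, and longer sums exceed $21n^3$. Moreover, for $i\ne j$ the sum
$\lambda_i+\lambda_j$ determines $i+j$ and $i^2+j^2$, and hence the pair
$\{i,j\}$.

Take a prime $\ell>11n^4$, so that $\sum_i\lambda_i<\ell-1$. By inverting a
Vandermonde matrix, we find multiplicities $\mu(w)\in\{1,\dots,\ell\}$ for
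$w\in\mathbb{F}_\ell^\times$ such that, in $\mathbb{F}_\ell$ and for
$1\le r\le\ell-1$,
\be
p_r\equiv\sum_w\mu(w)w^r=\left\{\begin{array}{ll}
1&\mbox{if $r=\lambda_i+\lambda_j$ for an edge $\{i,j\}$,}\\
0&\mbox{otherwise.}\end{array}\right.
\ee
List the elements with these multiplicities as $w_1,\dots,w_N$, where
$n\le N\le\ell^2$. Choose a generator $\zeta$ of $\mathbb{F}_\ell^\times$ and
distinct integers $0\le x_j\le\ell^3$ with $w_j=\zeta^{x_j}$. Put
$y_i=\lambda_i$ for $i\le n$ and $y_i=i(\ell-1)$ for $i>n$.

The components $y_i$ with $i>n$ do not affect $x\cdot\sigma y$ modulo $\ell-1$.
We sum ${\cal N}(s)$ over a residue class and divide by $(N-n)!$ in the
integers. The result is the number of injections
$\varphi:\{1,\dots,n\}\to\{1,\dots,N\}$ for which
$\sum_i\lambda_ix_{\varphi(i)}$ lies in that class. We therefore know the left
side of
\be
\sum_\varphi\prod_{i=1}^nw_{\varphi(i)}^{\lambda_i}
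=\sum_{\cal P}\prod_{J\in{\cal P}}(-1)^{|J|-1}(|J|-1)!\;p_{\sum_{i\in J}\lambda_i}\ .
\ee
This identity is M\"obius inversion over the set partitions ${\cal P}$ of
$\{1,\dots,n\}$. Only partitions into edges survive, so the right side is
$(-1)^{n/2}$ times the number of perfect matchings modulo $\ell$. The first $n$
primes above $11n^4$ are of polynomial size, and they determine this number by
the Chinese remainder theorem. Thus $I_H$ and $I_R$ are $\#P$-hard for
$\beta=1$ and $\beta=4$.

\medskip
Finally, suppose that $P_\lambda(x)$ is available. As in section 5, it is then
available at complex $x$ and at complex $p$. For $\beta\ne1,2,4$, hardness
follows from (\ref{TQ}). The cases $\beta=1$ and $4$ are equivalent by
(\ref{dual}). For $\beta=4$ we use the binomial formula \cite{OO},
\be
\frac{P_\lambda(1+\tau x_1,\dots,1+\tau x_N)}{P_\lambda(1^N)}
=\sum_\mu\tau^{|\mu|}\,\frac{P^{\rm sh}_\mu(\lambda)\,Q_\mu(x)}{(\kappa N)_\mu}\ ,
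\ee
in which $P^{\rm sh}_\mu$ is a polynomial of degree $|\mu|$ with highest part
$P_\mu$. Order the integer vector $y$ decreasingly and take $\lambda=ty$ with
$t=0,\dots,k$. These partitions have polynomial size. The coefficient of
$\tau^kt^k$ is $H_k(2N;x,y)$, and it is available by interpolation. These are
the only values needed to find ${\cal N}(s)$. This completes the proof of
Theorem 2.

\section{Conclusions}

We have shown that, unless permanents can be computed in polynomial time, the
finite volume partition function for different masses can be evaluated in
polynomial time exactly for $\beta=1,2,4$, and the Itzykson-Zuber integrals
exactly for $\beta=2$. In \cite{JSV} the partition function was obtained as a
limit of the rectangular integral. For adjoint quarks and for two colors the
partition function remains solvable, but the corresponding integral is
$\#P$-hard.

The proof of hardness in Theorem 1 makes no use of real, complex or quaternion
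matrices, yet it singles out the same three values. The repulsion of the
particles excludes three of them from a peak when $\beta>2$. A pair can be
excluded when the bracket in (\ref{quad}) has a zero, which fails only at
$\beta=4$. The value $\beta=1$ is the image of $\beta=4$ under duality.

Our results concern evaluation to many binary places, with a growing number of
different masses or eigenvalues. For $I_R$, both dimensions are part of the
input. We make no claim about equal masses, about a fixed number of flavors, or
about estimates with a fixed relative error, such as those from Monte Carlo
integration.

\end{document}
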